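\documentclass[pra,onecolumn,nopacs]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools,dsfont,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\blacksquare$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathds{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\SN}{\operatorname{SN}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\LOCC}{\operatorname{LOCC}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
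\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oB}{\overline{B}}

\begin{document}

\title{A nearly maximal gap between the exact sequential and parallel entanglement costs of quantum channels under LOCC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves that, when local operations and classical communication (LOCC) are free, simulating a quantum channel exactly and on demand can require almost as much entanglement as teleportation, although simulating it exactly in blocks requires almost none. First, we associate to each finite-dimensional point-to-point channel an integer, its width, and we prove that $n$ exact sequential uses require Schmidt rank at least the $n$th power of the width, even under separable operations. Second, for every input dimension $d\ge2$ and every $0<\varepsilon\le1$, we construct a channel whose exact sequential cost is at least $\log_2 d-1$ ebits per use and whose exact parallel cost is at most $\varepsilon$. Its output dimension is $O(d\log^2 d)$ for fixed $\varepsilon$. No channel with input dimension $d$ has a gap larger than $\log_2 d$. A variant has sequential cost exactly $\log_2 d$ and parallel cost at most $1+\varepsilon$, and its sequential cost is unchanged if an error is allowed that decays exponentially at a sufficiently large, channel-dependent rate. We also give, for each $n$, a qubit channel for which $n$ parallel uses cost one ebit and $n$ sequential uses cost $n$ ebits. Thus the equality of the two exact costs, which Wang and Wilde's results give for qubit channels under operations that completely preserve positivity of the partial transpose, does not extend to LOCC.
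\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

Shared entanglement and classical communication suffice to simulate any quantum channel. If the input has dimension $d$, Alice can teleport it to Bob with $\log_2 d$ ebits, and Bob can apply the channel himself. A noisy channel usually needs less, and the least sufficient rate is its \emph{entanglement cost}~\cite{BBCW13}.

The task comes in two forms. In a \emph{parallel} simulation, Alice receives all $n$ inputs before Bob has to produce anything. In a \emph{sequential} simulation, introduced by Wilde~\cite{Wilde18}, Bob must release each output before Alice receives the next input. Only the second form can replace the channel inside an interactive protocol. It is therefore natural to ask how much entanglement the timing constraint can cost.

Wang and Wilde~\cite{WW23} studied both tasks for \emph{exact} simulation, with free operations that completely preserve positivity of the partial transpose (PPT). They introduced the $\kappa$-entanglement $E_\kappa$ of a channel and stated that it equals both the parallel cost $E^{(p)}_{\PPT}$ and the sequential cost $E_{\PPT}$. The general statement relied on additivity of $E_\kappa$, which Lami, Mele, and Regula disproved~\cite{LMR25,Errata}; a correct single-letter formula for states is given in~\cite{MSL26}. The arguments of~\cite{WW23} do give
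\begin{equation}
Q_\Theta(\cN)\le E^{(p)}_{\PPT}(\cN)\le E_{\PPT}(\cN)\le E_\kappa(\cN),
\label{eq:WW}
\end{equation}
where $Q_\Theta$ is the Holevo--Werner partial transposition bound. They also show that all four quantities coincide for qubit-to-qubit channels.

PPT operations are a relaxation of local operations and classical communication (LOCC), and one would like to know whether the agreement of the two exact costs survives under LOCC. When a vanishing error is allowed, Fang has shown that the parallel and sequential LOCC costs agree for qubit-to-qubit channels~\cite{Fang26b} and for depolarizing channels~\cite{Fang26a}. At zero error, the teleportation argument of~\cite{Wilde18,WW23} shows that they agree for channels that can be simulated by LOCC from their own Choi states. We know of no earlier lower bound that separates the two exact LOCC costs.

The closest earlier results concern states. The exact LOCC cost of a state is the regularized logarithm of its Schmidt number, which Terhal and Horodecki showed to be non-multiplicative~\cite{TH00}. Yue and Chitambar~\cite{YC19} found, for each $n$, an entangled two-qubit state of which $n$ copies can be prepared exactly from one ebit. In these examples regularization saves less than one ebit per copy. They also leave open whether a sequential channel simulation, which may have an arbitrarily large quantum memory, can achieve the same saving.

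\subsection{Summary of results}

We determine the largest possible gap between the exact sequential and parallel LOCC costs to within one ebit. For every $d\ge2$ and $0<\varepsilon\le1$, Theorem~\ref{thm:main} gives channels $\cN_1$ and $\cN_2$ with input dimension $d$ such that
\begin{align}
E_{\LOCC}(\cN_1)&=\log_2 d, & E^{(p)}_{\LOCC}(\cN_1)&\le1+\varepsilon,\\
E_{\LOCC}(\cN_2)&\ge\log_2 d-1, & E^{(p)}_{\LOCC}(\cN_2)&\le\varepsilon.
\end{align}
Their output dimension is $O(d\varepsilon^{-1}\log^2(d/\varepsilon))$. Both channels have $E_\kappa\le\varepsilon$. By \eqref{eq:WW}, the channel $\cN_2$ is thus nearly free to simulate if either PPT operations or block processing is allowed, and it is nearly as expensive as the identity channel if neither is.

Section~\ref{sec:cost} recalls the two simulation tasks. Section~\ref{sec:width} introduces the width of a channel and proves that its logarithm is a lower bound on the sequential cost. The bound holds at every block length, for separable operations, and for memories of any finite size. Under an additional hypothesis, which $\cN_1$ satisfies, it also tolerates a sufficiently fast exponentially decaying error.

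Section~\ref{sec:examples} contains the examples. We begin with a qubit channel that combines the width bound with the theorem of Yue and Chitambar. We then construct $\cN_1$ and $\cN_2$. The construction also yields states with Schmidt number at least $d/2$ and exact LOCC cost at most $\varepsilon$, so the saving from regularization is unbounded for states too.

Two ingredients come from elsewhere. The width adapts the factor width of a matrix~\cite{BCPT05}, known in quantum information as the coherence number, to an arrangement of subspaces. The parallel simulation uses polynomial interpolation to shorten a tensor power. This device is familiar from the multiplication of shared secrets~\cite{BGW88} and from the non-multiplicativity of tensor rank~\cite{CJZ18}.

Section~\ref{sec:conclusion} lists some questions that remain open.

\section{Exact entanglement cost of quantum channels under LOCC}
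\label{sec:cost}

All Hilbert spaces are finite-dimensional. For a vector $v$, not necessarily normalized, we write $[v]\coloneqq\ket v\!\bra v$. The Schmidt rank $\SR(v)$ of a bipartite vector is the rank of its matrix of coefficients. The Schmidt number $\SN(X)$ of a positive semidefinite operator $X$ is the least $k$ such that $X=\sum_i[v_i]$ with $\SR(v_i)\le k$ for all $i$~\cite{TH00}. Directly from this definition,
\begin{equation}
\SN(X+Y)\le\max\{\SN(X),\SN(Y)\},\qquad \SN(X\ox Y)\le\SN(X)\SN(Y),
\label{eq:SN}
\end{equation}
and $\SN$ does not increase under conjugation by a product of local operators.

Let $\cN_{A\to B}$ be a channel with input dimension $d$. Let $R\simeq A$ and $\Gamma\coloneqq\sum_i\ket i_R\ket i_A$. The Choi operator $J\coloneqq\cN_{A\to B}([\Gamma])$ satisfies $J\ge0$ and $\tr_BJ=\1_R$, and every operator with these two properties is the Choi operator of a channel. We write $\Phi_M$ for a maximally entangled unit vector of Schmidt rank $M$. The $\kappa$-entanglement of the channel is~\cite{WW23}
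\begin{equation}
E_\kappa(\cN)\coloneqq\inf_{Q\ge0}\left\{\log_2\|\tr_BQ\|_\infty:\ -Q^{T_B}\le J^{T_B}\le Q^{T_B}\right\},
\label{eq:kappa}
\end{equation}
where $T_B$ is the partial transpose.

\subsection{Exact parallel simulation}

The one-shot cost $E^{(1)}_{\LOCC}(\cN)$ is the least value of $\log_2M$ for which some LOCC channel, acting on the input and on $\Phi_M$, implements $\cN$ exactly. The exact parallel cost is
\begin{equation}
E^{(p)}_{\LOCC}(\cN)\coloneqq\limsup_{n\to\infty}\frac1nE^{(1)}_{\LOCC}(\cN^{\ox n}).
\end{equation}
The following characterization is standard.

\begin{proposition}[Parallel cost]
\label{prop:parallel}
For every channel $\cN$,
\begin{equation}
E^{(1)}_{\LOCC}(\cN)=\log_2\SN(J),\qquad E^{(p)}_{\LOCC}(\cN)=\inf_{n\ge1}\frac1n\log_2\SN(J^{\ox n}).
\end{equation}
\end{proposition}

\begin{proof}
A simulation produces $J$ from $\Phi_M$ and the vector $\Gamma$, which is local to Alice. Since LOCC does not increase the Schmidt number, $M\ge\SN(J)$. Conversely, $\cN$ has Kraus operators of rank at most $\SN(J)$. Alice applies the corresponding instrument, announces the outcome, and teleports the range of that Kraus operator to Bob. The second formula follows from the first, \eqref{eq:SN}, and Fekete's lemma.
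\end{proof}

In the same way, the exact cost of a bipartite state is $E_{\LOCC}(\rho)=\inf_n\frac1n\log_2\SN(\rho^{\ox n})$~\cite{TH00,YC19}.

\subsection{Exact sequential simulation}

We use the definition of~\cite{WW23} with a different class of free channels. An $(n,M)$ \emph{sequential protocol} starts with $\Phi_M$ on memory systems $\oA_0\oB_0$ and applies channels
\begin{equation}
\Lambda^{(i)}_{A_i\oA_{i-1}\oB_{i-1}\to B_i\oA_i\oB_i},\qquad i=1,\ldots,n,
\end{equation}
in order. Alice holds $A_i$ and $\oA_i$, and Bob holds $B_i$ and $\oB_i$. The memories may have any finite dimension, and $\oA_n\oB_n$ is discarded. The protocol simulates $\cN$ \emph{exactly} if the resulting channel from $A^n$ to $B^n$ has Choi operator $J^{\ox n}$. As shown in~\cite{WW23}, this holds if and only if no adaptive test distinguishes the protocol from $n$ uses of $\cN$.

Let $E_{\LOCC}(\cN,n)$ be the least value of $\log_2M$ for an exact protocol in which every $\Lambda^{(i)}$ is an LOCC channel. The exact sequential cost is
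\begin{equation}
E_{\LOCC}(\cN)\coloneqq\limsup_{n\to\infty}\frac1nE_{\LOCC}(\cN,n).
\end{equation}
A sequential protocol is also a parallel one, and teleporting each input is a sequential protocol. Hence
\begin{equation}
E^{(1)}_{\LOCC}(\cN^{\ox n})\le E_{\LOCC}(\cN,n)\le n\log_2d.
\label{eq:trivial}
\end{equation}

We call a protocol \emph{separable} if every $\Lambda^{(i)}$ has Kraus operators of the form $E_c\ox F_c$, with $E_c\colon A_i\oA_{i-1}\to\oA_i$ and $F_c\colon\oB_{i-1}\to B_i\oB_i$. Every LOCC protocol is separable.

\section{Width of a quantum channel and the sequential cost}
\label{sec:width}

\subsection{Definition of the width}

Let $\cL=(L_g)_g$ be a finite family of subspaces of $R$. For $k\ge0$, let $\cC_k(\cL)$ be the convex cone generated by the positive semidefinite operators on $R$ whose range lies in a sum of at most $k$ members of $\cL$. In particular, $\cC_0(\cL)=\{0\}$. These cones are closed. Indeed, an element can be written with one positive semidefinite summand for each of the finitely many sums of subspaces, and the summands stay bounded along a convergent sequence.

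\begin{definition}[Width]
Let $\cN_{A\to B}$ be a channel, let $V\subseteq R\ox B$ be the range of its Choi operator, and let $\cF=(f_g)_g$ be a basis of $B$, not necessarily orthogonal. Define $\cL=(L_g)_g$ by
\begin{equation}
L_g\coloneqq(\1_R\ox\bra{f_g})V\subseteq R.
\label{eq:Lg}
\end{equation}
The width of $\cN$ with respect to $\cF$, and the width of $\cN$, are
\begin{equation}
w(\cN,\cF)\coloneqq\min\{k:\ \1_R\in\cC_k(\cL)\},\qquad w(\cN)\coloneqq\max_{\cF}w(\cN,\cF).
\end{equation}
\end{definition}

We will use \eqref{eq:Lg} in the form
\begin{equation}
r\perp L_g\quad\Longleftrightarrow\quad r\ox f_g\perp V.
\label{eq:perp}
\end{equation}
Thus, up to complex conjugation, $L_g^\perp$ consists of the inputs whose output is orthogonal to $f_g$. A vector orthogonal to every $L_g$ lies in the kernel of $\tr_BJ=\1_R$, so the $L_g$ span $R$. At most $d$ of them are needed to do so, and therefore $1\le w(\cN,\cF)\le d$.

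\subsection{One step of a sequential protocol}

Fix a channel $\cN$, let $\Pi$ be the projector onto $V$, and fix a separable $(n,M)$ protocol, not necessarily exact. For $0\le m\le n$ and a vector $\omega$ on $\oA_{n-m}\oB_{n-m}$, apply the last $m$ channels of the protocol to $[\omega]\ox[\Gamma]^{\ox m}$ and discard the final memory. Call the resulting operator $J_m(\omega)$. It acts on $m$ copies of $RB$. Its weight outside the range of $J^{\ox m}$ is
\begin{equation}
e_m(\omega)\coloneqq\tr\left[(\1-\Pi^{\ox m})J_m(\omega)\right],
\end{equation}
with $e_0=0$. An exact protocol has $e_n(\Phi_M)=0$.

For $m\ge1$, let $E_c\ox F_c$ be the Kraus operators of the first of these $m$ channels, and let $\oA'\oB'$ be its output memory. Set
\begin{equation}
\Psi_c\coloneqq(\1_R\ox E_c\ox F_c)(\Gamma\ox\omega),\qquad X_c\coloneqq\tr_{\oA'\oB'}[\Psi_c].
\label{eq:branch}
\end{equation}
The Schmidt rank of $\Psi_c$ always refers to the cut $R\oA'|B\oB'$. For $z\in R\ox B$, the partial inner product $\braket z{\Psi_c}$ is a vector on $\oA'\oB'$.

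\begin{lemma}[One step]
\label{lem:step}
We have $\SR(\Psi_c)\le\SR(\omega)$ for every $c$. Moreover, for every unit vector $z\in R\ox B$,
\begin{align}
\sum_c\tr_BX_c&=\|\omega\|^2\,\1_R,\label{eq:tp}\\
\sum_c\|(\1-\Pi)\Psi_c\|^2&\le e_m(\omega),\label{eq:now}\\
\sum_ce_{m-1}(\braket z{\Psi_c})&\le e_m(\omega).\label{eq:later}
\end{align}
\end{lemma}

\begin{proof}
The first claim holds because $\Gamma$ lies on Alice's side of the cut and the Kraus operators are products. Equation~\eqref{eq:tp} expresses trace preservation.

The remaining $m-1$ channels do not act on the first copy of $RB$. Consequently, the marginal of $J_m(\omega)$ on that copy is $d^{m-1}\sum_cX_c$, and contracting that copy with $z$ gives
\begin{equation}
\bra zJ_m(\omega)\ket z=\sum_cJ_{m-1}(\braket z{\Psi_c}).
\end{equation}
Inequality~\eqref{eq:now} follows from the first fact and $\1-\Pi^{\ox m}\ge(\1-\Pi)\ox\1$. Inequality~\eqref{eq:later} follows from the second fact and
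\begin{equation}
\1-\Pi^{\ox m}\ge\1\ox(\1-\Pi^{\ox(m-1)})\ge[z]\ox(\1-\Pi^{\ox(m-1)}).
\end{equation}
\end{proof}

\subsection{Lower bound on the exact sequential cost}

\begin{theorem}[Sequential lower bound]
\label{thm:lower}
Every separable $(n,M)$ protocol that simulates $\cN$ exactly has $M\ge w(\cN)^n$. In particular,
\begin{equation}
E_{\LOCC}(\cN,n)\ge n\log_2w(\cN)\qquad\text{for all }n\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Fix a basis $\cF$ of unit vectors with $w\coloneqq w(\cN,\cF)=w(\cN)$. The idea is that trace preservation forces some branch of each step to contain a block triangular matrix with $w$ nonzero diagonal blocks. Each of these blocks must be entangled enough to serve all the remaining steps. Precisely, we prove by induction on $m$ that
\begin{equation}
\omega\ne0\ \text{ and }\ e_m(\omega)=0\quad\Longrightarrow\quad\SR(\omega)\ge w^m.
\label{eq:claim}
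\end{equation}
The theorem is the case $m=n$, $\omega=\Phi_M$. The case $m=0$ is immediate.

Let $m\ge1$, and let $\omega$ satisfy the hypothesis of \eqref{eq:claim}. Since $\1_R\notin\cC_{w-1}(\cL)$, equation~\eqref{eq:tp} gives an index $c$ with $\tr_BX_c\notin\cC_{w-1}(\cL)$. The range of $\tr_BX_c$ is therefore not contained in any sum of fewer than $w$ of the $L_g$.

For $i=1,\ldots,w$ in turn, we can thus choose a unit vector $r_i\in R$ such that
\begin{equation}
r_i\perp L_{g_1}+\cdots+L_{g_{i-1}},\qquad\braket{r_i}{\Psi_c}\ne0.
\end{equation}
Because $\cF$ spans $B$, we can then choose $g_i$ with $\braket{r_i\ox f_{g_i}}{\Psi_c}\ne0$. Define
\begin{equation}
\Omega_{ij}\coloneqq\braket{r_i\ox f_{g_j}}{\Psi_c},\qquad
\widehat\Psi\coloneqq\sum_{i,j=1}^w\ket i\ket j\ox\Omega_{ij},
\label{eq:blocks}
\end{equation}
where $i$ belongs to Alice and $j$ to Bob. The vector $\widehat\Psi$ is the image of $\Psi_c$ under the local operators $\sum_i\ket i\!\bra{r_i}$ and $\sum_j\ket j\!\bra{f_{g_j}}$. Its matrix of coefficients has the matrix of $\Omega_{ij}$ as its $(i,j)$ block.

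By \eqref{eq:now}, $\Pi\Psi_c=\Psi_c$. Hence \eqref{eq:perp} gives $\Omega_{ij}=0$ for $j<i$. By \eqref{eq:later}, each nonzero vector $\Omega_{ii}$ satisfies $e_{m-1}(\Omega_{ii})=0$. We conclude that
\begin{equation}
\SR(\omega)\ge\SR(\Psi_c)\ge\SR(\widehat\Psi)\ge\sum_{i=1}^w\SR(\Omega_{ii})\ge w\cdot w^{m-1}.
\end{equation}
The third inequality holds because the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. The last one is the induction hypothesis.
\end{proof}

\begin{remark}
The sequential PPT protocol of~\cite{WW23} hands a maximally entangled state from each step to the next. Borrowing such a state and returning it does not weaken Theorem~\ref{thm:lower}. Suppose that the final memory must be left in a given pure state $\chi$. Keep that memory in the definition of $J_m(\omega)$, and replace $\Pi^{\ox m}$ by $\Pi^{\ox m}\ox[\chi]$ in the definition of $e_m$. Then $e_0(\omega)=0$ forces $\omega$ to be a multiple of $\chi$, and the same induction gives $M\ge\SR(\chi)\,w(\cN)^n$.
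\end{remark}

\subsection{Simulation with exponentially small error}

The preceding proof distinguishes zero blocks from nonzero ones. When the subspaces $L_g$ are lines, it can be made quantitative with only a constant loss in each step.

\begin{theorem}[Error lower bound]
\label{thm:error}
Let $\cN$ and $\cF$ be such that $\dim L_g\le1$ for every $g$. There is a constant $\gamma>0$, depending only on $\cN$ and $\cF$, such that every separable $(n,M)$ protocol with $M<w(\cN,\cF)^n$ satisfies
\begin{equation}
\frac12\left\|d^{-n}J_n(\Phi_M)-d^{-n}J^{\ox n}\right\|_1\ge(\gamma/d)^n.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:error}. The left-hand side is the error on maximally entangled inputs, so it is also a lower bound on the error under adaptive tests.

\section{Exact entanglement cost of particular channels}
\label{sec:examples}

\subsection{Qubit channels}

Let $0<\alpha,\beta<1$. Choose pairs of real unit vectors in $\CC^2$ with
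\begin{equation}
\braket{a_0}{a_1}=\alpha\beta,\qquad\braket{b_0}{b_1}=\beta,\qquad\braket{\varphi_0}{\varphi_1}=\alpha.
\end{equation}
The map $a_x\mapsto b_x\ox\varphi_x$ preserves inner products, so it extends to an isometry. Discarding the second factor gives a qubit channel $\cN_{\alpha,\beta}$.

\begin{proposition}[Qubit separation]
\label{prop:qubit}
For all $n\ge1$, $E_{\LOCC}(\cN_{\alpha,\beta},n)=n$. If $\alpha\le2^{1/n}-1$, then $E^{(1)}_{\LOCC}(\cN_{\alpha,\beta}^{\ox n})=1$.
\end{proposition}

\begin{proof}
Let $(a^0,a^1)$ be the basis dual to $(a_0,a_1)$. The Choi operator is
\begin{equation}
J=\sum_{x,y\in\{0,1\}}\alpha^{|x-y|}\,\ket{a^x}\!\bra{a^y}\ox\ket{b_x}\!\bra{b_y}.
\end{equation}
Take $\cF$ to be the basis dual to $(b_0,b_1)$. Then $L_x=\CC a^x$. The vectors $a^0$ and $a^1$ are not orthogonal, so $\1_R$ is not a nonnegative combination of $[a^0]$ and $[a^1]$. The width is therefore two, and the first claim follows from Theorem~\ref{thm:lower} and \eqref{eq:trivial}.

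Invertible local operators take $J$ to the state $\widehat\omega_\alpha=\frac12\sum_{x,y}\alpha^{|x-y|}\ket{xx}\!\bra{yy}$. Yue and Chitambar proved that $\SN(\widehat\omega_\alpha^{\ox n})=2$ for $0<\alpha\le2^{1/n}-1$~\cite[Theorem~1 and Eq.~(35)]{YC19}. The second claim follows from Proposition~\ref{prop:parallel}.
\end{proof}

As $\alpha\to0$, the gap between the two LOCC costs tends to one ebit, the largest value possible for a qubit input. The two PPT costs of each of these channels are equal. Theorem~\ref{thm:error} also applies to them.

\subsection{Channels with a nearly maximal gap}

For a large gap, we need a channel of large width whose tensor powers have small Schmidt number. The next lemma reduces the second requirement to linear algebra. It says that, in the presence of a large multiple of an operator $\tau$, a vector matters only modulo the range of $\tau$.

\begin{lemma}[Absorption]
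\label{lem:absorb}
Let $\tau\ge0$ be nonzero with $\SN(\tau)\le h$, let $q$ lie in the range of $\tau$, and let $v$ be any vector. For all sufficiently large $C$,
\begin{equation}
\SN([v+q]+C\tau)\le\max\{\SR(v)+h,\,2h\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\sum_{i=1}^p[r_i]$ with $\SR(r_i)\le h$. The $r_i$ span the range of $\tau$, so $q=\frac1p\sum_ia_ir_i$ for some scalars $a_i$. Let $\xi$ be the random vector $a_ir_i$ with $i$ uniformly distributed, and let $\xi'$ be an independent copy. Then $\EE\,\xi=q$. With $\tau'\coloneqq\frac1p\sum_i|a_i|^2[r_i]$, we have
\begin{equation}
\EE\,[v+\xi]=[v+q]-[q]+\tau',\qquad\tfrac12\,\EE\,[\xi+\xi']=[q]+\tau'.
\end{equation}
It follows that
\begin{equation}
[v+q]+C\tau=\EE\,[v+\xi]+\tfrac12\,\EE\,[\xi+\xi']+\sum_{i=1}^p\left(C-\frac{2|a_i|^2}p\right)[r_i].
\end{equation}
All coefficients are nonnegative for large $C$, and each vector on the right has Schmidt rank at most $\max\{\SR(v)+h,2h\}$.
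\end{proof}

\begin{proposition}[Construction]
\label{prop:construction}
Let $d\ge2$, $n\ge1$, $\ell\in\{1,2\}$, and $\varepsilon>0$. There is a channel $\cN$, with input dimension $d$ and output dimension at most $d+2nd\log_2(2nd)$, and a basis $\cF$ of its output space, such that $\dim L_g\le\ell$ for all $g$ and
\begin{equation}
w(\cN,\cF)\ge\lceil d/\ell\rceil,\qquad\SN(J^{\ox n})\le2nd\,(2/\ell)^n,\qquad E_\kappa(\cN)\le\varepsilon.
\end{equation}
\end{proposition}

\begin{proof}
Put $w\coloneqq\lceil d/\ell\rceil$ and $h\coloneqq2/\ell$, and let $N$ be the power of two with $nd\le N<2nd$. The construction uses the curve
\begin{equation}
u(t)\coloneqq\sum_{i=0}^{d-1}t^i\ket i\in R=\CC^d.
\end{equation}
A generic point of this curve is not a combination of fewer than $d$ vectors from a given finite list. This will make the width large. Its $n$th tensor power, however, is a combination of the $n$th tensor powers of any $N$ distinct points of the curve. This will make the Schmidt number small.

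\medskip
\emph{Step 1: A linear circuit.}
Let $\zeta=e^{2\pi i/N}$. The fast Fourier transform~\cite{CT65} computes the $N$ sums $\sum_k\zeta^{pk}z_k$ from $z_0,\ldots,z_{N-1}$ in $N\log_2N$ steps, each of which forms a linear combination of two available quantities. Apply it with $z_k=\ket k$ for $k<d$ and $z_k=0$ otherwise, and omit all zero vectors. We obtain a list $x_1,\ldots,x_s$ of nonzero vectors in $R$, possibly with repetitions, where $s\le d+N\log_2N$. It has the following properties:
\begin{itemize}
\item the vectors $x_1,\ldots,x_d$ form the standard basis;
\item for $g>d$, we have $x_g=\alpha_gx_{g'}+\beta_gx_{g''}$ for some scalars $\alpha_g,\beta_g$ and indices $g',g''<g$;
\item for $0\le p<N$, we have $u(\zeta^p)=x_{g(p)}$ for some index $g(p)$.
\end{itemize}

Let $B=\CC^s$, with orthonormal basis $(\ket g)_{g=1}^s$. Define
\begin{equation}
y_g\coloneqq x_g\ox\ket g,\qquad\phi\coloneqq\sum_g\ket g,\qquad G\coloneqq\1_R\ox\bra\phi.
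\end{equation}
For $g>d$, we have the identity
\begin{equation}
y_g-\alpha_gy_{g'}-\beta_gy_{g''}=\alpha_g\,x_{g'}\ox(\ket g-\ket{g'})+\beta_g\,x_{g''}\ox(\ket g-\ket{g''}).
\label{eq:gate}
\end{equation}
We now define subspaces $\cK=(K_g)_g$ of $R$ and a finite set $\cR\subseteq R\ox B$. For $g\le d$, let $K_g=\CC x_g$. For each $g>d$, proceed as follows.
\begin{itemize}
\item If $\ell=1$, let $K_g=\CC x_g$, and include the vector \eqref{eq:gate} in $\cR$.
\item If $\ell=2$, let $K_g=\spn\{x_{g'},x_{g''}\}$, and include both $x_{g'}\ox(\ket g-\ket{g'})$ and $x_{g''}\ox(\ket g-\ket{g''})$ in $\cR$.
\end{itemize}
In both cases, $x_g\in K_g$ and $\dim K_g\le\ell$ for all $g$. Let $P_g$ be the projector onto $K_g$, and set
\begin{equation}
W\coloneqq\bigoplus_gK_g\ox\ket g,\qquad P\coloneqq\sum_gP_g\ox\ket g\!\bra g,\qquad\tau\coloneqq\sum_{r\in\cR}[r].
\end{equation}
Then $P$ is the projector onto $W$, and $\SN(P)=1$. Every $r\in\cR$ lies in $W$, has Schmidt rank at most $h$, and satisfies $Gr=0$. Hence $\SN(\tau)\le h$ and $G\tau G^\dagger=0$. The range $V_0$ of $\tau$ contains every vector \eqref{eq:gate}.

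Define a linear map $\iota\colon R\to W$ by $\iota x_g=y_g$ for $g\le d$. Then $G\iota=\1_R$. Induction on $g$, using \eqref{eq:gate}, gives
\begin{equation}
\iota x_g-y_g\in V_0\qquad\text{for all }g.
\label{eq:lift}
\end{equation}

\medskip
\emph{Step 2: A generic point.}
Since $\ell(w-1)<d$, every sum of at most $w-1$ of the $K_g$ is a proper subspace of $R$. There are finitely many such sums. Each contains $u(t)$ for only finitely many $t$, because a nonzero polynomial has finitely many roots. Choose $\theta$ so that $u\coloneqq u(\theta)$ lies in none of them.

In any decomposition of $[u]$ into positive semidefinite summands, every summand is a multiple of $[u]$. Thus $[u]\notin\cC_{w-1}(\cK)$. As this cone is closed, we can fix $0<\delta\le1$ such that
\begin{equation}
Y\coloneqq[u]+\delta\sum_gP_g\notin\cC_{w-1}(\cK).
\label{eq:Y}
\end{equation}
Note that $Y\ge\delta\1_R$. With a parameter $\eta>0$ to be fixed in the next step, define
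\begin{equation}
\psi\coloneqq\iota u,\qquad\sigma\coloneqq\tau+\eta\delta P,\qquad\rho\coloneqq\sigma+\eta[\psi].
\end{equation}
For every $\eta>0$, the range of $\rho$ is $W$, and
\begin{equation}
\SN(\sigma)\le h,\qquad G\rho G^\dagger=\eta Y.
\label{eq:quotient}
\end{equation}

\medskip
\emph{Step 3: The Schmidt number of $\rho^{\ox n}$.}
Let $1\le j\le n$. The entries of $u(t)^{\ox j}$ are polynomials in $t$ of degree at most $n(d-1)<N$. Lagrange interpolation therefore gives scalars $c_p$ with
\begin{equation}
u^{\ox j}=\sum_{p=0}^{N-1}c_p\,x_{g(p)}^{\ox j}.
\end{equation}
Set $v_j\coloneqq\sum_pc_p\,y_{g(p)}^{\ox j}$. Each term is a product vector across the cut $R^j|B^j$, so $\SR(v_j)\le N$. By \eqref{eq:lift} and a telescoping sum,
\begin{equation}
\psi^{\ox j}-v_j=\sum_pc_p\left((\iota x_{g(p)})^{\ox j}-y_{g(p)}^{\ox j}\right)\in\sum_{i=1}^jW^{\ox(i-1)}\ox V_0\ox W^{\ox(j-i)}.
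\end{equation}
The subspace on the right is the range of
\begin{equation}
\tau_j\coloneqq\sum_{i=1}^jP^{\ox(i-1)}\ox\tau\ox P^{\ox(j-i)},
\end{equation}
and $\SN(\tau_j)\le h$. Since $N\ge h$, Lemma~\ref{lem:absorb} gives a constant $C_0>0$ such that
\begin{equation}
\SN([\psi]^{\ox j}+C\tau_j)\le N+h\qquad\text{for all }C\ge C_0\text{ and }1\le j\le n.
\label{eq:absorbed}
\end{equation}
None of $\psi$, $v_j$, and $\tau_j$ depends on $\eta$, so neither does $C_0$. We now fix $\eta\coloneqq2^{-n}\delta^{n-1}/C_0$.

Expand $\sigma^{\ox j}=(\tau+\eta\delta P)^{\ox j}$. The terms with exactly one factor $\tau$ add up to $(\eta\delta)^{j-1}\tau_j$. The other terms add up to an operator $\sigma_j\ge0$ with $\SN(\sigma_j)\le h^j$. Hence
\begin{equation}
\eta^j[\psi]^{\ox j}+2^{-n}\sigma^{\ox j}=\eta^j\left([\psi]^{\ox j}+\frac{2^{-n}\delta^{j-1}}\eta\,\tau_j\right)+2^{-n}\sigma_j.
\label{eq:pair}
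\end{equation}
The coefficient of $\tau_j$ in the parentheses is at least $C_0$. By \eqref{eq:absorbed}, the operator \eqref{eq:pair} has Schmidt number at most $\max\{N+h,h^j\}\le(N+1)h^j$.

Next, expand $\rho^{\ox n}$ and divide the term $\sigma^{\ox n}$ into $2^n$ equal parts:
\begin{equation}
\rho^{\ox n}=2^{-n}\sigma^{\ox n}+\sum_{\emptyset\ne S\subseteq\{1,\ldots,n\}}\left(\eta^{|S|}[\psi]^{\ox S}+2^{-n}\sigma^{\ox S}\right)\ox\sigma^{\ox S^c}.
\end{equation}
Here a superscript $\ox S$ places one factor in each position of $S$. Applying \eqref{eq:SN} term by term, we find that
\begin{equation}
\SN(\rho^{\ox n})\le(N+1)h^n\le2nd\,h^n.
\label{eq:SNbound}
\end{equation}

\medskip
\emph{Step 4: From $\rho$ to a channel.}
For $\nu\ge0$, define an operator $T_\nu\coloneqq\ket1\!\bra\phi+\nu\1_B$ on $B$. Its eigenvalues are $\nu$ and $1+\nu$, so it is invertible for $\nu>0$. Let
\begin{equation}
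\rho_\nu\coloneqq(\1_R\ox T_\nu)\rho(\1_R\ox T_\nu)^\dagger,\qquad Y_\nu\coloneqq\tr_B\rho_\nu.
\end{equation}
By \eqref{eq:quotient}, $\rho_0=\eta Y\ox\ket1\!\bra1$ and $Y_0=\eta Y$. By \eqref{eq:Y} and continuity, for all small $\nu$ the operator $Y_\nu$ is positive definite and lies outside $\cC_{w-1}(\cK)$. For such $\nu$,
\begin{equation}
J^{(\nu)}\coloneqq(Y_\nu^{-1/2}\ox\1_B)\,\rho_\nu\,(Y_\nu^{-1/2}\ox\1_B)
\end{equation}
is positive semidefinite and has marginal $\1_R$. It is thus the Choi operator of a channel $\cN$. It is obtained from $\rho$ by local operators, so its $n$th tensor power obeys the bound \eqref{eq:SNbound}.

Take $\nu>0$. The range of $J^{(\nu)}$ is $\sum_gY_\nu^{-1/2}K_g\ox T_\nu\ket g$. For the basis $f_g\coloneqq(T_\nu^\dagger)^{-1}\ket g$, we obtain $L_g=Y_\nu^{-1/2}K_g$, which has dimension at most $\ell$. If $\1_R$ belonged to $\cC_{w-1}(\cL)$, conjugation by $Y_\nu^{1/2}$ would place $Y_\nu$ in $\cC_{w-1}(\cK)$. Hence $w(\cN,\cF)\ge w$.

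Finally, $J^{(\nu)}$ tends to $J^{(0)}=\1_R\ox\ket1\!\bra1$ as $\nu\to0$. Put $\Delta_\nu\coloneqq\|(J^{(\nu)}-J^{(0)})^{T_B}\|_\infty$. The operator $Q=J^{(0)}+\Delta_\nu\1_{RB}$ equals its partial transpose and is feasible in \eqref{eq:kappa}. Therefore $E_\kappa(\cN)\le\log_2(1+s\Delta_\nu)$, which is at most $\varepsilon$ for small enough $\nu>0$.
\end{proof}

\begin{theorem}[Nearly maximal gap]
\label{thm:main}
For every $d\ge2$ and $0<\varepsilon\le1$, there are channels $\cN_1$ and $\cN_2$, with input dimension $d$ and output dimension $O(d\varepsilon^{-1}\log^2(d/\varepsilon))$, such that for all $m\ge1$,
\begin{align}
E_{\LOCC}(\cN_1,m)&=m\log_2d, & E^{(p)}_{\LOCC}(\cN_1)&\le1+\varepsilon,\\
E_{\LOCC}(\cN_2,m)&\ge m\log_2\lceil d/2\rceil, & E^{(p)}_{\LOCC}(\cN_2)&\le\varepsilon.
\end{align}
The sequential lower bounds hold for all separable protocols, and both channels have $E_\kappa\le\varepsilon$. Moreover, there is a constant $C$, depending on $\cN_1$, such that every separable $(m,M)$ protocol for $\cN_1$ with $M<d^m$ has trace-distance error at least $2^{-Cm}$ on maximally entangled inputs.
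\end{theorem}

\begin{proof}
Let $\lambda\coloneqq\log_2(2d/\varepsilon)\ge2$ and $n\coloneqq\lceil4\lambda/\varepsilon\rceil\le5\lambda/\varepsilon$. Then
\begin{equation}
\log_2(2nd)\le\lambda+\log_2(5\lambda)\le4\lambda\le\varepsilon n.
\end{equation}
Let $\cN_\ell$ be the channel of Proposition~\ref{prop:construction} for these parameters. Its output dimension is at most $d+40d\lambda^2/\varepsilon$, and $E_\kappa(\cN_\ell)\le\varepsilon$. By Proposition~\ref{prop:parallel},
\begin{equation}
E^{(p)}_{\LOCC}(\cN_\ell)\le\log_2(2/\ell)+\frac{\log_2(2nd)}n\le\log_2(2/\ell)+\varepsilon.
\end{equation}
The sequential bounds follow from Theorem~\ref{thm:lower} and \eqref{eq:trivial}. For $\ell=1$, the subspaces $L_g$ are lines and the width is $d$, so Theorem~\ref{thm:error} gives the last claim.
\end{proof}

By Theorem~\ref{thm:main} and \eqref{eq:trivial}, the supremum of $E_{\LOCC}-E^{(p)}_{\LOCC}$ over channels with input dimension $d$ lies between $\log_2d-1$ and $\log_2d$.

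\subsection{Relationship to the entanglement cost of states}

The $\kappa$-entanglement of a channel equals the largest $\kappa$-entanglement of a state that one use of the channel can generate~\cite{WW23}. The exact sequential LOCC cost has no corresponding description, even approximately.

\begin{corollary}
\label{cor:states}
The channel $\cN_2$ of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item For every input state $\rho_{R'A}$, the output $\cN_2(\rho_{R'A})$ has exact LOCC cost at most $\varepsilon$.
\item If one use of $\cN_2$ can be simulated exactly by LOCC from a resource state $\omega_{A'B'}$, then $E_{\LOCC}(\omega_{A'B'})\ge\log_2d-1$.
\item The Choi state of $\cN_2$ has Schmidt number at least $d/2$ and exact LOCC cost at most $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, Alice prepares many copies of $\rho_{R'A}$ locally and feeds them to a parallel simulation. For the second, the parties can prepare $\omega_{A'B'}^{\ox n}$ during the first step of a sequential protocol and consume one copy in each step. Theorem~\ref{thm:lower} then gives $\SN(\omega_{A'B'}^{\ox n})\ge(d/2)^n$. The third claim follows from the first, Proposition~\ref{prop:parallel}, and Theorem~\ref{thm:lower} with $n=1$.
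\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

Under LOCC, the requirement to deliver each output before the next input arrives can raise the exact entanglement cost of a channel from almost zero to within one ebit of the cost of teleportation. The cause is that a sequential protocol must preserve the trace at every step, whatever state its memory holds. This makes the Schmidt rank multiply by the width at each use. A parallel protocol has to preserve the trace only once for the whole block.

Three questions remain open. First, for $d\ge3$ we do not know whether the gap can approach $\log_2d$, as it does for $d=2$. Second, a channel whose Choi operator has full rank has width one, so our method does not decide whether a gap survives a small amount of depolarizing noise. Third, Theorem~\ref{thm:error} covers only errors that decay at a sufficiently large exponential rate, and we have not estimated that rate. In particular, our results do not separate the two costs when the error is only required to vanish. The optimal sequential error exponent at rates between the two exact costs is unknown even for the qubit channels of Proposition~\ref{prop:qubit}.

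\appendix

\section{Lower bound on the error of sequential simulation}
\label{app:error}

This appendix proves Theorem~\ref{thm:error}. Normalize the vectors $f_g$, and write $w=w(\cN,\cF)$. For a bipartite vector $\omega$, let
\begin{equation}
t_m(\omega)\coloneqq\min\{\|\omega-\omega'\|^2:\ \SR(\omega')<w^m\}.
\end{equation}
By the Eckart--Young theorem, this is the sum of the squared singular values of $\omega$ after the largest $w^m-1$ have been removed. We will find $0<\gamma\le1$, depending only on $\cN$ and $\cF$, such that
\begin{equation}
t_m(\omega)+e_m(\omega)\ge\gamma^m\|\omega\|^2
\label{eq:robust}
\end{equation}
for every separable protocol, every $0\le m\le n$, and every vector $\omega$ on $\oA_{n-m}\oB_{n-m}$.

This implies the theorem. If $M<w^n$, then $t_n(\Phi_M)=0$. The projector $\1-\Pi^{\ox n}$ then has probability at least $(\gamma/d)^n$ in the state $d^{-n}J_n(\Phi_M)$ and probability zero in the state $d^{-n}J^{\ox n}$.

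\medskip
\emph{A quantitative form of the width.}
Call a set $I$ of $w$ indices \emph{independent} if the subspaces $L_g$, $g\in I$, are linearly independent lines. Such sets exist because the $L_g$ span $R$ and $w\le d$. For each independent $I$ and each $g\in I$, fix a unit vector $r_{I,g}$ that is not orthogonal to $L_g$ but is orthogonal to $L_{g'}$ for all other $g'\in I$. Let $z_{I,g}\coloneqq r_{I,g}\ox f_g$, and let $Z$ be the finite set of all these vectors. For $X\ge0$ on $RB$, define
\begin{equation}
\mu(X)\coloneqq\tr[(\1-\Pi)X]+\max_{I\text{ independent}}\ \min_{g\in I}\ \bra{z_{I,g}}X\ket{z_{I,g}}.
\label{eq:mu}
\end{equation}
This function is continuous, nonnegative, and positively homogeneous.

We claim that $\mu(X)=0$ implies $\tr_BX\in\cC_{w-1}(\cL)$. If $\mu(X)=0$, the range of $X$ lies in $V$. Each operator $\bra{f_g}X\ket{f_g}$ on $R$ is then a nonnegative multiple of the projector onto $L_g$. Call $g$ \emph{active} if this operator is nonzero. Since $\cF$ spans $B$, the range of $\tr_BX$ is the sum of the $L_g$ with $g$ active. An independent set of active indices would make the second term of \eqref{eq:mu} positive. The range of $\tr_BX$ is therefore spanned by fewer than $w$ of the $L_g$, which proves the claim.

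Now separate $\1_R$ from the closed convex cone $\cC_{w-1}(\cL)$. This gives a Hermitian operator $H$ on $R$ with $\tr H>0$ and $\tr[HY]\le0$ on the cone. Subtracting a small multiple of the identity and rescaling, we may assume that $\tr H=1$ and that $\tr[HY]<0$ for every nonzero $Y$ in the cone. By the claim, $\mu$ is strictly positive on the compact set of states $X$ with $\tr[H\tr_BX]\ge0$. Hence there is $a>0$ such that
\begin{equation}
\mu(X)\ge a\tr[H\tr_BX]\qquad\text{for all }X\ge0.
\end{equation}
Together with \eqref{eq:tp}, this shows that the operators $X_c$ of \eqref{eq:branch} always satisfy
\begin{equation}
\sum_c\mu(X_c)\ge a\|\omega\|^2.
\label{eq:summu}
\end{equation}
We set
\begin{equation}
\gamma\coloneqq\min\left\{1,\ \frac a{2w^2d+1+|Z|}\right\}.
\end{equation}

\medskip
\emph{The induction.}
For $m=0$, inequality~\eqref{eq:robust} holds because $t_0(\omega)=\|\omega\|^2$. Let $m\ge1$. Choose $\omega'$ attaining $t_m(\omega)$, and define $\Psi'_c$ from $\omega'$ as in \eqref{eq:branch}. Then $\SR(\Psi_c')<w^m$, and trace preservation gives
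\begin{equation}
\sum_ct_m(\Psi_c)\le\sum_c\|\Psi_c-\Psi'_c\|^2=d\,t_m(\omega).
\label{eq:tail}
\end{equation}

Fix $c$, and put $\lambda_c\coloneqq\|(\1-\Pi)\Psi_c\|^2$. Let $I=\{g_1,\ldots,g_w\}$ attain the maximum in $\mu(X_c)$. Put $r_i\coloneqq r_{I,g_i}$, and define $\Omega_{ij}$ and $\widehat\Psi$ by \eqref{eq:blocks}. Then
\begin{equation}
\mu(X_c)=\lambda_c+\min_i\|\Omega_{ii}\|^2.
\label{eq:muc}
\end{equation}
Let $D\coloneqq\sum_i\ket i\ket i\ox\Omega_{ii}$ be the block diagonal part of $\widehat\Psi$.

The two local operators that take $\Psi_c$ to $\widehat\Psi$ each have norm at most $\sqrt w$, so $t_m(\widehat\Psi)\le w^2t_m(\Psi_c)$. For $i\ne j$, the unit vector $r_i\ox f_{g_j}$ is orthogonal to $V$ by \eqref{eq:perp}, so $\|\Omega_{ij}\|^2\le\lambda_c$. Thus $\|\widehat\Psi-D\|^2\le w^2\lambda_c$, and the triangle inequality gives
\begin{equation}
t_m(D)\le2w^2\left(t_m(\Psi_c)+\lambda_c\right).
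\label{eq:D}
\end{equation}

The singular values of $D$ are those of its $w$ diagonal blocks. Some block $\Omega_{ii}$ contributes fewer than $w^{m-1}$ of the largest $w^m-1$, and for this block $t_{m-1}(\Omega_{ii})\le t_m(D)$. We obtain
\begin{align}
\gamma^{m-1}\mu(X_c)&\le\lambda_c+\gamma^{m-1}\|\Omega_{ii}\|^2\\
&\le\lambda_c+t_{m-1}(\Omega_{ii})+e_{m-1}(\Omega_{ii})\\
&\le2w^2t_m(\Psi_c)+(2w^2+1)\lambda_c+\sum_{z\in Z}e_{m-1}(\braket z{\Psi_c}).
\end{align}
The first inequality uses \eqref{eq:muc} and $\gamma\le1$, the second is the induction hypothesis, and the third uses \eqref{eq:D}.

Summing over $c$ and applying \eqref{eq:summu}, \eqref{eq:tail}, \eqref{eq:now}, and \eqref{eq:later}, we arrive at
\begin{align}
a\gamma^{m-1}\|\omega\|^2&\le2w^2d\,t_m(\omega)+(2w^2+1+|Z|)\,e_m(\omega)\\
&\le(2w^2d+1+|Z|)\left(t_m(\omega)+e_m(\omega)\right).
\end{align}
By the choice of $\gamma$, this gives \eqref{eq:robust} and completes the proof of Theorem~\ref{thm:error}.

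\end{document}
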